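\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{One importance sampling distribution for all Sobol' indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under importance sampling, the Sobol' index of a group $u$ of inputs is estimated from a reweighted output $Z_u$, and the optimal sampling distribution changes with $u$.
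We ask whether a single distribution can keep all the reweighted outputs bounded.
For every deterministic square-integrable model $Y$ with independent inputs, we construct a distribution under which $|Z_u|\le 2^{|u|}\|Y\|_2$ for all $u$ at once, whatever the number $k$ of inputs.
The base $2$ is optimal, since any smaller base costs a factor exponential in $k$, and independence cannot be dropped.
As a consequence, the $k$ first-order rank estimators computed from one sample of size $n$ have maximal fluctuation $O(\|Y\|_2^2\sqrt{\log k/n})$, with no assumption on higher moments.
\end{abstract}

\section{Introduction}

Global sensitivity analysis attributes the variability of the output $Y$ of a numerical model to its random inputs $\X=(X_1,\dots,X_k)$. Its standard tools are the Sobol' indices \cite{Sobol1993}. The index of a group $u$ of inputs is determined by the mean and variance of $Y$ and by the quantity $\eta_u=\E[\E[Y\mid\X_u]^2]$. A study usually involves many groups, starting with the $k$ singletons.

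Rank estimators \cite{Chatterjee2021,Gamboa2022,KleinRochet} and kernel estimators \cite{DoksumSamarov1995,DaVeiga2023} are attractive here because one input--output sample serves every index. They are, however, quadratic in the output, and therefore sensitive to its large values. The limit theorems of \cite{Gamboa2022,Chhaibi2026}, for example, are stated for bounded models. Even a bounded output can exceed its standard deviation by a factor exponential in $k$.

Boucharif, Morio and Rochet \cite{BMR} showed how to combine these estimators with importance sampling. When the inputs are drawn from a density $q$ in place of the reference density $p$, it suffices to replace $Y$ by
\[
Z_u=\sqrt{w_u(\X_u)}\;w_{-u\mid u}(\X_{-u}\mid\X_u)\;Y,
\]
where $w_u$ and $w_{-u\mid u}$ are the marginal and conditional likelihood ratios. For a nonnegative deterministic model, their optimal density makes $Z_u$ constant. This density depends on $u$, so the benefit of a shared sample is lost, and they leave the construction of a common density open.

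We address the following question. \emph{Is there one sampling distribution under which all the reweighted outputs are bounded, by constants that depend neither on the number of inputs nor on the tails of the model?} The difficulty comes from the square root. Up to factors that do not involve $q$, the variable $Z_u$ equals $\sqrt{q_u}/q$, where $q_u$ is a marginal of $q$. Mass added in one region for the sake of one index raises the marginals, and thereby enlarges the reweighted outputs in other regions.

For independent inputs the answer is nevertheless positive. We characterise the best common density by a fixed-point equation and prove that, for a deterministic model, it gives
\begin{equation}\label{eq:headline}
|Z_u|\le 2^{|u|}\sqrt{\E_p[Y^2]}\qquad\text{for all }u\subseteq\{1,\dots,k\}.
\end{equation}
With any base $b<2$, the best prefactor grows exponentially with $k$, and the transition takes place at $b=2-(4\pi^2+o(1))/(\log_2k)^2$. For dependent inputs, the best general bound on the first-order outputs has order $\sqrt k$. Mixtures of the optimal densities of \cite{BMR} can also lose a factor $\sqrt k$, even with independent inputs.

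We know of no earlier dimension-free bound on the reweighted outputs. The closest works concern variances. The classical guarantee for mixture sampling with control variates \cite{OwenZhou2000} loses the inverse of a mixture weight, hence a factor $k$ for $k$ targets. Common densities for several ordinary expectations are studied in \cite{DBM2023,BehMorio2026}, and \cite{DBM2023} treats Sobol' indices through a Pick--Freeze design, whose size grows linearly with $k$. Demange-Chryst and Boucharif \cite{DB2026} add to $Z_u$ one control variate per index, and obtain zero variance for all indices of a nonnegative model under any sampling density. Their ideal controls reproduce the model exactly and have the unknown $\eta_u$ as coefficients. Our result concerns the sampling density alone. It allows outputs of both signs, and the density can be built from any square-integrable upper bound on $|Y|$.

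Several ingredients of the proofs have precedents. Monotone iteration for sublinear equations involving a maximal operator is used by Quinn and Verbitsky \cite{QuinnVerbitsky}. They control the solution through a weighted norm inequality, which in our setting does not hold uniformly in $k$. Linearising a maximal operator and estimating its adjoint is a classical method, in the spirit of \cite{CordobaFefferman}. The condition that we propagate along the iteration is a form of the globalness studied in \cite{KLM}. The constant $\pi$ comes from a known estimate for quadratic iterations \cite{Klebanoff}.

Section~2 sets the notation. Section~3 contains the construction, the bound \eqref{eq:headline}, its optimality and its consequences for estimation. Section~4 works out two examples, and Section~5 discusses the limits of the results.

\section{Main notation}

\subsubsection*{Sobol' indices}

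Let $Y=f(\X,\W)$, where $\X$ has density $p$ on $\mathbb R^k$ and $\W$ is a noise variable, independent of $\X$, whose law is never modified. The model is \emph{deterministic} if $Y=f(\X)$. We write $[k]=\{1,\dots,k\}$ and
\[
\phi(\x)=\sqrt{\E[Y^2\mid\X=\x]},\qquad \|Y\|_2^2=\E_p[Y^2]=\E_p[\phi^2],
\]
and we assume $0<\|Y\|_2<\infty$. For $u\subseteq[k]$, let $m_u=\E_p[Y\mid\X_u]$ and $\eta_u=\E_p[m_u^2]$. The Sobol' index of $u$ is $S_u=(\eta_u-\eta_\emptyset)/\Var_p(Y)$. The subscript $\{j\}$ is shortened to $j$.

For a function $g$ of $\x$, we set $P_ug=\E_p[g(\X)\mid\X_u]$, viewed again as a function of $\x$. Relations between functions hold $p$-almost everywhere. When the inputs are independent,
\begin{equation}\label{eq:commute}
P_uP_v=P_{u\cap v}.
\end{equation}

\subsubsection*{Reweighted outputs}

A probability density $q=\ell\,p$ is \emph{admissible} if $\ell>0$ on $\{\phi>0\}$. The likelihood ratios are then $w_u=1/P_u\ell$ and $w_{-u\mid u}=P_u\ell/\ell$. As in \cite[Lemma 3.1]{BMR}, Bayes' formula gives, $q$-almost surely,
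\[
Z_u=\frac{\sqrt{P_u\ell}}{\ell}\,Y,\qquad r_u:=\E_q[Z_u\mid\X_u]=\frac{m_u}{\sqrt{P_u\ell}},\qquad\text{so that}\qquad \E_q[r_u^2]=\eta_u .
\]
We measure the size of $Z_u$ by
\begin{equation}\label{eq:B}
B_u(q)=\esssup\,\E_q[Z_u^2\mid\X]=\esssup_{\{\phi>0\}}\frac{\phi^2\,P_u\ell}{\ell^2}.
\end{equation}
One always has $B_u(q)\ge\eta_u$, and for a deterministic model $B_u(q)=\|Z_u\|_\infty^2$. This quantity also controls the efficiency bound of \cite[Proposition 3.2]{BMR}. Indeed, $\Var_q(Z_u\mid\X_u)\le B_u(q)-r_u^2$ and $\E_q[r_u^4]\ge\eta_u^2$, so that
\begin{equation}\label{eq:variance}
\sigma^2_{\mathrm{opt},u}(q):=\E_q\big[4r_u^2\Var_q(Z_u\mid\X_u)+r_u^4\big]-\eta_u^2\;\le\;4\eta_u\big(B_u(q)-\eta_u\big).
\end{equation}

\section{Main results}

\subsection{Optimal common distribution}

In this subsection the inputs may be dependent. Let $(c_u)_{u\subseteq[k]}$ be nonnegative coefficients, not all zero, and define
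\[
\Lambda(q)=\max_{u:\,c_u>0}c_uB_u(q),\qquad Mh=\max_{u\subseteq[k]}c_uP_uh .
\]

\begin{proposition}\label{prop:fixed}
Fix $v$ with $c_v>0$, and let $h_0=c_v\,\phi\,P_v\phi$ and $h_{i+1}=\phi\sqrt{Mh_i}$. The sequence $(h_i)$ increases to an integrable solution $h^\star$ of
\begin{equation}\label{eq:fixed}
h=\phi\sqrt{Mh}.
\end{equation}
The density $q^\star=p\,h^\star/\E_p[h^\star]$ is the unique admissible minimiser of $\Lambda$, and
\[
\Lambda(q^\star)=\E_p[h^\star]\le\Big(\sum_uc_u\Big)\|Y\|_2^2 .
\]
\end{proposition}

\begin{proof}
The map $h\mapsto\phi\sqrt{Mh}$ is monotone and $h_1\ge\phi\sqrt{c_vP_vh_0}=h_0$, so the sequence increases. Let $\Gamma=\sum_uc_u$. We have $\E_p[h_0]\le\Gamma\|Y\|_2^2$, and the Cauchy--Schwarz inequality gives $\E_p[h_{i+1}]\le\|Y\|_2\sqrt{\Gamma\,\E_p[h_i]}$. Hence $\E_p[h_i]\le\Gamma\|Y\|_2^2$ for all $i$. By monotone convergence, $h^\star$ obeys the same bound and solves \eqref{eq:fixed}. It is positive on $\{\phi>0\}$, because $h_0$ is.

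Call $h\ge0$ a \emph{supersolution} if it is integrable, positive on $\{\phi>0\}$, and satisfies $h\ge\phi\sqrt{Mh}$. For such a function, $P_vh\ge(P_v\phi)\sqrt{c_vP_vh}$, and $P_vh>0$ wherever $P_v\phi>0$. Thus $P_vh\ge c_v(P_v\phi)^2$, which gives $h\ge h_0$. By induction $h\ge h_i$ for all $i$, so $h^\star$ is the smallest supersolution.

Let $q=\ell p$ be admissible and $\lambda>0$. By \eqref{eq:B}, $\Lambda(q)\le\lambda$ holds if and only if $\phi^2M\ell\le\lambda\ell^2$, that is, if and only if $\lambda\ell$ is a supersolution. This shows that $\Lambda(q^\star)\le\E_p[h^\star]$. It also shows that $\Lambda(q)\le\lambda$ implies $\lambda\ell\ge h^\star$. Integrating gives $\lambda\ge\E_p[h^\star]$, with equality only if $q=q^\star$.
\end{proof}

When $c_v$ is the only nonzero coefficient, $h^\star=h_0$. For a nonnegative deterministic model, $q^\star$ is then the zero-variance density $p\,f\,m_v/\eta_v$ of \cite{BMR}.

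\subsection{A dimension-free bound}

\begin{theorem}\label{thm:main}
Assume that the inputs are independent, and let $q^\star$ be the density of Proposition~\ref{prop:fixed} for $c_u=4^{-|u|}$. Then
\[
B_u(q^\star)\le4^{|u|}\,\|Y\|_2^2\qquad\text{for all }u\subseteq[k].
\]
In particular, for a deterministic model, \eqref{eq:headline} holds $q^\star$-almost surely.
\end{theorem}

Proposition~\ref{prop:fixed} gives this bound with an extra factor $\sum_u4^{-|u|}=(5/4)^k$. This factor is the norm of $M$ on $L^1(p)$, as indicators of small boxes show, so it cannot be removed by a better estimate of that norm. We shall instead apply the Cauchy--Schwarz inequality repeatedly, with a new weight each time. The first step controls the weights, and the second performs the iteration.

For later use we take $c_u=\theta^{|u|}$ with any $\theta\in(0,1]$, and we define
\begin{equation}\label{eq:s}
s_0=1,\qquad s_{i+1}=1+\theta s_i^2 .
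\end{equation}

\subsubsection*{First step: a stable class of weights}

Given a measurable partition $(E_v)_{v\subseteq[k]}$ of $\mathbb R^k$ and a bounded function $g\ge0$, let
\[
Lg=\sum_{v\subseteq[k]}\theta^{|v|}P_v(\one_{E_v}g).
\]

\begin{lemma}\label{lem:key}
Assume that the inputs are independent and that $P_zg\le t^{|z|}$ for some $t>0$ and all $z\subseteq[k]$. Let $s=1+\theta t$. Then, for all $z\subseteq[k]$:
\begin{itemize}
\item[(a)] $P_z(Lg)\le s^{|z|}$;
\item[(b)] $P_z\big[(Lg)^2\big]\le s^{2|z|}$, provided that $\theta s\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta\in(0,1]$. We group the sets $v$ according to $y=v\cap z$. Since the $E_v$ are disjoint,
\begin{equation}\label{eq:group}
\begin{aligned}
\sum_v\beta^{|v\setminus z|}\theta^{|v\cap z|}P_{v\cap z}(\one_{E_v}g)
&\le\sum_{y\subseteq z}\theta^{|y|}P_y\Big(g\sum_{v:\,v\cap z=y}\one_{E_v}\Big)\\
&\le\sum_{y\subseteq z}(\theta t)^{|y|}=s^{|z|}.
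\end{aligned}
\end{equation}
By \eqref{eq:commute}, the left-hand side equals $P_z(Lg)$ when $\beta=\theta$. This proves (a).

For (b), we expand only one of the two factors $Lg$. The function $P_v(\one_{E_v}g)$ depends only on $\x_v$, so the other factor can be conditioned on $\X_{z\cup v}$ and bounded by (a):
\[
\begin{aligned}
P_z\big[(Lg)^2\big]
&=\sum_v\theta^{|v|}P_z\big[P_v(\one_{E_v}g)\;P_{z\cup v}(Lg)\big]\\
&\le\sum_v\theta^{|v|}s^{|z\cup v|}P_{v\cap z}(\one_{E_v}g)
=s^{|z|}\sum_v(\theta s)^{|v\setminus z|}\theta^{|v\cap z|}P_{v\cap z}(\one_{E_v}g).
\end{aligned}
\]
It remains to apply \eqref{eq:group} with $\beta=\theta s$.
\end{proof}

\subsubsection*{Second step: iteration}

Choose the partition so that $Mh^\star=\theta^{|v|}P_vh^\star$ on $E_v$, breaking ties in a fixed order. Conditional expectations are self-adjoint, so for every bounded $g\ge0$,
\begin{equation}\label{eq:adjoint}
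\E_p[g\,Mh^\star]=\sum_v\theta^{|v|}\,\E_p[\one_{E_v}g\;P_vh^\star]=\E_p[h^\star Lg].
\end{equation}
Define bounded functions $T_i$ and numbers $A_i$ by
\[
T_0=1,\qquad T_{i+1}=L(T_i^2),\qquad A_i=\frac{\E_p[h^\star T_i]}{\|Y\|_2^2}.
\]
From \eqref{eq:fixed}, the Cauchy--Schwarz inequality and \eqref{eq:adjoint},
\[
\E_p[h^\star T_i]^2=\E_p\big[\phi\;T_i\sqrt{Mh^\star}\big]^2\le\|Y\|_2^2\;\E_p[T_i^2\,Mh^\star]=\|Y\|_2^2\;\E_p[h^\star T_{i+1}].
\]
In other words, $A_i^2\le A_{i+1}$.

Let $d\ge1$ be such that $\theta s_i\le1$ for all $i<d$. By induction, Lemma~\ref{lem:key}(b) gives $P_z(T_i^2)\le s_i^{2|z|}$ for all $z$ and all $i<d$. Lemma~\ref{lem:key}(a), with $g=T_{d-1}^2$ and $z=[k]$, then gives $T_d\le s_d^k$. Therefore $A_0^{2^d}\le A_d\le s_d^kA_0$, that is,
\begin{equation}\label{eq:upper}
\frac{\Lambda(q^\star)}{\|Y\|_2^2}=A_0\le s_d^{\,k/(2^d-1)} .
\end{equation}
For $\theta=1/4$, the recursion \eqref{eq:s} stays in $[1,2]$, so \eqref{eq:upper} holds for every $d$. Letting $d\to\infty$ yields $\Lambda(q^\star)\le\|Y\|_2^2$, which proves Theorem~\ref{thm:main}. \hfill$\square$

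\noindent\textbf{Remark (an upper bound on the model suffices).}
For a fixed $q$, the quantity \eqref{eq:B} increases with $\phi$. If a square-integrable function $\Phi\ge\phi$ is known, the density built from $\Phi$ is thus admissible and satisfies $B_u\le4^{|u|}\E_p[\Phi^2]$ for all $u$. If only first-order indices are needed, one may also set $c_u=0$ for $|u|\ge2$, which can only decrease $\min\Lambda$. The function $h^\star$ is then $\Phi$ times a maximum of $k$ univariate functions.

\noindent\textbf{Remark (few iterations are needed).}
Let $\phi$ be bounded, set $R=\|\phi\|_\infty/\E_p[\phi]$, and start from $h_0=\phi\,\E_p[\phi]$. The function $Rh_0$ is a supersolution, so $h^\star\le Rh_0$, and by induction $h^\star\le R^{2^{-i}}h_i$. Since $h_{i+1}\le h^\star$, the function $R^{2^{1-i}}h_i$ is a supersolution too. Hence the density proportional to $p\,h_i$ satisfies Theorem~\ref{thm:main} up to a factor $R^{2^{1-i}}$. For $R=10^9$, six iterations bring this factor below $2$.

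\subsection{Optimality of the base and role of independence}

The best prefactor for a base $b\ge1$ is measured by
\[
K_k(b)=\sup\;\min_q\;\max_{u\subseteq[k]}\frac{B_u(q)}{b^{2|u|}\,\|Y\|_2^2},
\]
where the supremum runs over all models with $k$ independent inputs. A constant model shows that $K_k(b)\ge1$. By Theorem~\ref{thm:main}, $K_k(b)=1$ for all $b\ge2$. For $\theta=b^{-2}>1/4$ the recursion \eqref{eq:s} diverges, and the next theorem shows that $K_k(b)$ then diverges as well.

\begin{theorem}\label{thm:sharp}
Let $1\le b<2$ and $\theta=b^{-2}$. Then $N=\min\{i\ge1:\theta s_i>1\}$ is finite, and for all $k\ge1$,
\begin{equation}\label{eq:twosided}
\frac14\Big(\frac54\Big)^{k/2^{N+1}}\le K_k(b)\le5^{\,k/(2^N-1)} .
\end{equation}
The lower bound already holds for bounded nonnegative deterministic models with uniform inputs. Moreover, as $k\to\infty$,
\begin{equation}\label{eq:window}
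K_k\Big(2-\frac{\tau}{(\log_2k)^2}\Big)\longrightarrow
\begin{cases}1&\text{if }0<\tau<4\pi^2,\\ \infty&\text{if }\tau>4\pi^2.\end{cases}
\end{equation}
\end{theorem}

For dependent inputs, even the first-order outputs admit no dimension-free bound.

\begin{proposition}\label{prop:dependent}
For any input density and any model, some admissible $q$ satisfies $\max_jB_j(q)\le k\|Y\|_2^2$. For every $k$, there are an input density and a deterministic model for which all admissible $q$ satisfy $\max_jB_j(q)\ge k\|Y\|_2^2/8$.
\end{proposition}

Both results are proved in Appendix~A.

\subsection{Consequences for estimation}

Let the inputs be independent and let $q^\star$ be the density of Theorem~\ref{thm:main}. By \eqref{eq:variance},
\[
\sigma^2_{\mathrm{opt},u}(q^\star)\le4^{|u|+1}\,\eta_u\,\|Y\|_2^2\qquad\text{for all }u .
\]
Sobol' indices do not change when $Y$ is centred, and in that case $\sum_j\eta_j\le\Var_p(Y)=\|Y\|_2^2$. For a centred output, even the sum of the $k$ first-order efficiency bounds is therefore dimension-free:
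\[
\sum_{j=1}^k\sigma^2_{\mathrm{opt},j}(q^\star)\le16\,\Var_p(Y)^2 .
\]

Boundedness also gives guarantees at a finite sample size. Draw one i.i.d.\ sample of size $n\ge2$. For each $j$, let $Z_j^{(1)},\dots,Z_j^{(n)}$ be the values of $Z_j$ listed by increasing $X_j$. The reweighted rank estimator \cite{Gamboa2022,BMR} is
\[
\widehat\eta_j=\frac1{n-1}\sum_{i=1}^{n-1}Z_j^{(i)}Z_j^{(i+1)} .
\]

\begin{proposition}\label{prop:rank}
Consider a deterministic model with independent inputs, sampled under $q^\star$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{1\le j\le k}\big|\widehat\eta_j-\E[\widehat\eta_j]\big|\le\frac{8\sqrt{2n\log(2k/\delta)}}{n-1}\;\|Y\|_2^2 .
\]
Each bias $\E[\widehat\eta_j]-\eta_j$ tends to $0$ as $n\to\infty$. If $r_j$ has finite total variation $\TV(r_j)$, then
\[
\big|\E[\widehat\eta_j]-\eta_j\big|\le\frac{4\|Y\|_2^2+2\|Y\|_2\TV(r_j)}{n-1}.
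\]
\end{proposition}

See Appendix~B for the proof. Suppose for instance that $f$ is constant on the cells of a grid with $D$ intervals per axis. So is $h^\star$, hence $\TV(r_j)\le4(D-1)\|Y\|_2$, and the bias is at most $8D\|Y\|_2^2/(n-1)$. A sample of size $O(\varepsilon^{-2}\log(2k/\delta)+D/\varepsilon)$ then gives all the $\eta_j$ to within $\varepsilon\|Y\|_2^2$, whatever the values of $f$ and the probabilities of the cells.

\section{Analytical illustrations}

\subsection{Product models}

Let the inputs be independent and $\phi(\x)=\prod_j\phi_j(x_j)$. With $c_u=4^{-|u|}$, the operator $M$ maps a product $\prod_j\psi_j(x_j)$ of nonnegative functions to $\prod_j\max(\E_p[\psi_j],\psi_j/4)$. The iteration of Proposition~\ref{prop:fixed} therefore acts on each coordinate separately. Solving \eqref{eq:fixed} in one variable gives
\[
q^\star(\x)\propto p(\x)\prod_{j=1}^k\phi_j(x_j)\max\Big(\kappa_j,\frac{\phi_j(x_j)}4\Big),
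\qquad
\kappa_j^2=\E_p\Big[\phi_j\max\Big(\kappa_j,\frac{\phi_j}4\Big)\Big],
\]
where the second equation has a unique positive root. Each marginal is tilted by $\phi_j$ in the bulk and by $\phi_j^2$ in the tail.

Take the Sobol' g-function $f(\x)=\prod_j|4x_j-2|$ with uniform inputs. Each factor is uniform on $[0,2]$, so $\kappa_j=1$, $q^\star=p\,f$ and $Z_u=\sqrt{m_u}$. The first-order efficiency bounds are
\[
\sigma^2_{\mathrm{opt},j}(q^\star)=\frac29,\qquad
\sigma^2_{\mathrm{opt},j}(p)=\frac{64}5\Big(\frac43\Big)^{k-1}-\frac{512}{45}.
\]
The second is about $3000$ for $k=20$.

\subsection{Comparison with mixtures of the known optimal densities}\label{sec:mixtures}

For a positive deterministic model, there are several natural candidates for a common density: $p$, $pf/\E_p[f]$, the zero-variance densities $pfm_i/\eta_i$ for $i\in[k]$, and $\widetilde q=pf^2/\E_p[f^2]$. The last one is an analogue of length-squared sampling \cite{FKV}. It satisfies $\E_{\widetilde q}[Z_u^2\mid\X_u]=\|Y\|_2^2$, so the argument for \eqref{eq:variance} gives $\sigma^2_{\mathrm{opt},u}(\widetilde q)\le\|Y\|_2^4$ for all $u$. Thus $\widetilde q$ is enough if only efficiency bounds matter. We show that, for one model, no mixture of these candidates gives a dimension-free pointwise bound, and that this affects estimation.

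Let $p$ be uniform on $[0,1]^k$. For $\alpha\in(0,1)$, let $I_j=\one\{x_j<\alpha\}$ and define the cells
\begin{equation}\label{eq:cells}
C_v=\{\x:\ I_j=1\iff j\in v\},\qquad\text{of volume }|C_v|=\alpha^{|v|}(1-\alpha)^{k-|v|}.
\end{equation}
For $k\ge2$, consider a model with $k$ rare main effects and one rare interaction,
\[
f=1+(k\alpha)^{-1/2}\sum_{j=1}^kI_j+\alpha^{-k/2}\prod_{j=1}^kI_j .
\]
Fix $k$ and let $\alpha\to0$. Then $\E_p[f]\to1$ and $\E_p[f^2]\to3$. Moreover $m_j\to1$ on $\{I_j=0\}$ and $m_j\sim(k\alpha)^{-1/2}$ on $\{I_j=1\}$, so $\eta_j\to1+1/k$. Under the four candidates, in the above order, the mass of $C_{\{j\}}$ tends to $0$, $0$, $\one\{i=j\}/(k+1)$ and $1/(3k)$. Also $\widetilde q(C_{[k]})\to1/3$.

Let $q$ be any mixture of the candidates, and let $\lambda$ be the weight of $\widetilde q$. Choose $j$ such that the weight of $pfm_j/\eta_j$ is at most $1/k$. For $\alpha$ small enough, depending only on $k$,
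\[
\rho:=q(C_{\{j\}})\le\frac{\lambda}{3k}+\frac1{k^2},\qquad q(I_j=1)\ge\max(\rho,\lambda/4).
\]
On $C_{\{j\}}$ we have $\ell=\rho/|C_{\{j\}}|$, $P_j\ell=q(I_j=1)/\alpha$ and $f^2\ge1/(k\alpha)$. Hence
\[
Z_j^2\ge(1-\alpha)^{2k-2}\;\frac{\max(\rho,\lambda/4)}{k\rho^2}\qquad\text{on }C_{\{j\}}.
\]
If $\lambda\le3/k$ then $\rho\le2/k^2$, and otherwise $\rho\le2\lambda/(3k)$. In both cases the fraction is at least $k/2$. For small $\alpha$, we conclude that
\[
\max_jB_j(q)\ge k/3\quad\text{for every mixture }q,\qquad\text{whereas}\qquad\max_jB_j(q^\star)\le13 .
\]
The rank estimators reflect this gap. Under $\widetilde q$ with $n=k$, the error $\max_j|\widehat\eta_j-\eta_j|$ exceeds $1$ with a probability bounded below by a positive absolute constant (Appendix~B). Under $q^\star$, Proposition~\ref{prop:rank} shows that this error tends to $0$ in probability as soon as $n/\log k\to\infty$.

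\section{Conclusion}

With independent inputs, one change of distribution bounds all the reweighted outputs of a deterministic square-integrable model. The bound doubles with each input added to the group, does not depend on the total number of inputs, and has the best possible base.

The results have three limits. First, like the densities of \cite{BMR}, $q^\star$ depends on the model, at least through an upper bound, and we have not analysed the cost of learning it or sampling from it. Second, the bound is useful for groups of small size. The normalising variance, which is common to all indices and is not needed to rank them, should be estimated separately. Third, the bound controls fluctuations, while the bias of an estimator still depends on the regularity of $r_u$. Two constants also remain to be determined: the exact exponential rate of $K_k(b)$ for $b<2$, and the best bound when only first-order indices are required.

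\appendix

\section{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:dependent}}

Let $\theta=b^{-2}\in(1/4,1]$ and $\varepsilon=\theta-1/4$. The sequence $y_i=\theta s_i$ satisfies $y_0=\theta$ and $y_{i+1}=y_i^2+\theta$. Since $y_{i+1}-y_i=(y_i-1/2)^2+\varepsilon$, the index $N$ is finite.

\textbf{Upper bound in \eqref{eq:twosided}.}
We have $y_i\le1$ for all $i<N$, so \eqref{eq:upper} applies with $d=N$. Moreover $s_N=1+y_{N-1}^2/\theta\le5$.

\textbf{Lower bound in \eqref{eq:twosided}.}
Since $y_{N+1}>1+\theta>5/4$, it suffices to prove that
\begin{equation}\label{eq:lower}
K_k(b)\ge\tfrac14\,y_d^{\,k/2^d}\qquad\text{for all }d\ge1 .
\end{equation}
We use uniform inputs and the cells \eqref{eq:cells}. Given a probability vector $(F_v)_{v\subseteq[k]}$, let $f=\sqrt{F_v\alpha^{|v|}}/|C_v|$ on $C_v$. Then $\|Y\|_2^2\le(1-\alpha)^{-k}$.

Take $c_u=\theta^{|u|}$ in Proposition~\ref{prop:fixed}. All the iterates are constant on each cell, and so is $h^\star$. Let $\mu_v=\E_p[h^\star\one_{C_v}]$. For any vector indexed by subsets, a bar denotes summation over supersets: $\bar\mu_v=\sum_{z\supseteq v}\mu_z$. On $C_v$ we have $P_vh^\star=\bar\mu_v/\alpha^{|v|}$, so \eqref{eq:fixed} implies
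\begin{equation}\label{eq:discrete}
\mu_v\ge\sqrt{F_v\,\theta^{|v|}\,\bar\mu_v}.
\end{equation}
In addition, $\mu_v>0$ whenever $F_v>0$.

We now build $F$ with one component for each Cauchy--Schwarz inequality in the proof of Theorem~\ref{thm:main}. Let $\gamma_i=2^{-i-1}$ for $0\le i<d$ and $\gamma_d=2^{-d}$, so that $\sum_i\gamma_i=1$. We define vectors $F^{(i)}$ and $\mu^{(i)}$ by downward induction, writing $G_i=\sum_vs_i^{|v|}\mu^{(i)}_v$. Let $F^{(d)}$ be the unit mass at $[k]$ and $\mu^{(d)}=\gamma_d\theta^kF^{(d)}$, so that $G_d=\gamma_dy_d^k$. For $i=d-1,\dots,0$, set
\[
F^{(i)}_v=\frac{(\theta s_i^2)^{|v|}\,\bar\mu_v^{(i+1)}}{G_{i+1}},\qquad
\mu^{(i)}_v=\sqrt{\gamma_iF^{(i)}_v\,\theta^{|v|}\,\bar\mu^{(i+1)}_v}.
\]
Each $F^{(i)}$ is a probability vector, because
\[
\sum_v(\theta s_i^2)^{|v|}\bar\mu_v^{(i+1)}=\sum_z(1+\theta s_i^2)^{|z|}\mu_z^{(i+1)}=G_{i+1}.
\]
Furthermore $s_i^{|v|}\mu_v^{(i)}=\sqrt{\gamma_iG_{i+1}}\,F_v^{(i)}$, and summing over $v$ gives $G_i=\sqrt{\gamma_iG_{i+1}}$. As $\sum_i\gamma_i\log_2(1/\gamma_i)=2-2^{1-d}$, we obtain
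\[
G_0=y_d^{\,k/2^d}\prod_{i=0}^d\gamma_i^{\gamma_i}\ge\tfrac14\,y_d^{\,k/2^d}.
\]

Choose $F=\sum_i\gamma_iF^{(i)}$. For $v=[k]$, \eqref{eq:discrete} and $\mu_{[k]}>0$ give $\mu_{[k]}\ge F_{[k]}\theta^k$, so $\mu\ge\mu^{(d)}$ entrywise. If $\mu\ge\mu^{(i+1)}$, then \eqref{eq:discrete} and $F\ge\gamma_iF^{(i)}$ give $\mu\ge\mu^{(i)}$. Hence
\[
\min_q\Lambda(q)=\sum_v\mu_v\ge\sum_v\mu^{(0)}_v=G_0 .
\]
It follows that $K_k(b)\ge(1-\alpha)^kG_0$, and letting $\alpha\to0$ proves \eqref{eq:lower}.

\textbf{Proof of \eqref{eq:window}.}
We first show that $N\sqrt\varepsilon\to\pi$ as $\varepsilon\to0$. This is the estimate of \cite{Klebanoff}, and we include a short proof. The sequence $\xi_i=y_i-1/2$ starts at $\varepsilon-1/4$ and has increments $\Delta_i=\xi_i^2+\varepsilon$. Fix $\delta\in(0,1/8)$ and let $\varepsilon<\delta^2$.

For $i<N$ we have $\xi_i\in[-1/4,1/2]$, so at most $1+\delta^{-2}$ of these indices satisfy $|\xi_i|>\delta$. If $|\xi_i|\le\delta$, then $\Delta_i\le2\delta^2$, and $|\xi^2+\varepsilon-\Delta_i|\le3\delta\Delta_i$ for all $\xi\in[\xi_i,\xi_{i+1}]$. For these indices,
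\[
\frac1{1+3\delta}\le\int_{\xi_i}^{\xi_{i+1}}\frac{d\xi}{\xi^2+\varepsilon}\le\frac1{1-3\delta}.
\]
The map $\xi\mapsto\xi+\xi^2+\varepsilon$ is increasing on $[-1/2,\infty)$, so the first $\xi_i\ge-\delta$ is at most $-\delta+2\delta^2$. The intervals above therefore cover $[-\delta/2,\delta]$, and the sum of the integrals is equivalent to $\pi/\sqrt\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the claim.

As $b\to2$, we have $\varepsilon\sim(2-b)/4$. For $b=2-\tau/(\log_2k)^2$, this gives $N\sim(2\pi/\sqrt\tau)\log_2k$. Thus $k2^{-N}$ tends to $0$ if $\tau<4\pi^2$ and to $\infty$ if $\tau>4\pi^2$. We conclude by \eqref{eq:twosided} and $K_k\ge1$. \hfill$\square$

\textbf{Proof of Proposition~\ref{prop:dependent}.}
Take $c_u=1$ for singletons and $c_u=0$ otherwise. The first statement is contained in Proposition~\ref{prop:fixed}.

For the second, let $J$ take values in $[k]$ with $\PP(J\ge j)=2^{1-j}$. Set $X_j=\one\{J\ge j\}+U_j$, where the $U_j$ are uniform on $(0,1)$ and $J,U_1,\dots,U_k$ are independent. Then $\X$ has a density and determines $J$. Let $Y=(k\,\PP(J=j))^{-1/2}$ on $\{J=j\}$, so that $\|Y\|_2=1$.

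Each $P_j$ maps functions of $J$ to functions of $\one\{J\ge j\}$, so $h^\star$ is a positive function of $J$. Let $Q_j=\E_p[h^\star\one\{J\ge j\}]$, with $Q_{k+1}=0$. On $\{J=j\}$ we have $P_jh^\star=Q_j/\PP(J\ge j)$. Integrating \eqref{eq:fixed} over this event gives
\[
Q_j-Q_{j+1}\ge\sqrt{\frac{\PP(J=j)}{\PP(J\ge j)}\,\frac{Q_j}k}\ge\sqrt{\frac{Q_j}{2k}} .
\]
Hence $\sqrt{Q_j}-\sqrt{Q_{j+1}}\ge(Q_j-Q_{j+1})/(2\sqrt{Q_j})\ge(8k)^{-1/2}$. Summing over $j$ yields $\min_q\Lambda(q)=Q_1\ge k/8$. \hfill$\square$

\section{Proofs for the rank estimator}

\textbf{Proof of Proposition~\ref{prop:rank}.}
Let $B=4\|Y\|_2^2$, so that $Z_j^2\le B$ and $r_j^2\le B$. We use bounded differences, as is done for rank statistics in \cite{Chatterjee2021,Gamboa2022}. McDiarmid's inequality \cite{McDiarmid} states the following. If a function of $n$ independent variables changes by at most $c$ when one variable is changed, then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(nc^2))$.

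Fix $n-1$ sample points and insert the last one, whose reweighted output is $\zeta$. If its neighbours have outputs $\zeta'$ and $\zeta''$, the sum of consecutive products changes by $\zeta'\zeta+\zeta\zeta''-\zeta'\zeta''$. This expression is affine in each variable, so its extremes are attained at $\pm\sqrt B$, and it lies in $[-3B,B]$. If there is only one neighbour, the change lies in $[-B,B]$. We may therefore take $c=4B/(n-1)$, and a union bound over $j$ gives the first statement.

Given the $j$-th coordinates of the sample, the $Z_j^{(i)}$ are independent. Their means are the values $r^{(i)}$ of $r_j$ at the ordered coordinates. Since $\E\sum_{i=1}^n(r^{(i)})^2=n\eta_j$,
\[
(n-1)\big(\E[\widehat\eta_j]-\eta_j\big)=\eta_j-\frac12\E\big[(r^{(1)})^2+(r^{(n)})^2\big]-\frac12\E\sum_{i=1}^{n-1}\big(r^{(i+1)}-r^{(i)}\big)^2 .
\]
The first two terms together lie in $[-B,B]$, and the last sum is at most $2\sqrt B\,\TV(r_j)$. This proves the bound on the bias.

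In general, for any step function $\widetilde r$, the expectation of the last sum is at most $2\TV(\widetilde r)^2+8n\,\E_{q^\star}[(r_j-\widetilde r)^2]$. Step functions are dense in $L^2$ of the marginal law of $X_j$, so the bias tends to $0$. \hfill$\square$

\textbf{The error under $\widetilde q$ in Section~\ref{sec:mixtures}.}
Under $\widetilde q$ we have $Z_j>0$ everywhere, and $Z_j^2\to3(k+1)$ on $C_{\{j\}}$ as $\alpha\to0$. Take $n=k$ and $\alpha$ small. If two sample points of $C_{\{j\}}$ are consecutive in the order of $X_j$, then $\widehat\eta_j>3$, while $\eta_j<2$.

Each $C_{\{j\}}$ has mass at least $1/(4k)$. It therefore contains two or more points with probability at least
\[
\binom k2\frac1{16k^2}\Big(1-\frac1{4k}\Big)^{k-2}\ge\frac3{256}>\frac1{100}.
\]
The proportion of such indices $j$ lies in $[0,1]$ and has mean at least $1/100$, so it is at least $1/200$ with probability at least $1/200$.

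Given the cells of the sample points, all coordinates are independent, and those below $\alpha$ are uniform on $(0,\alpha)$. Two given points of $C_{\{j\}}$ are then consecutive with probability at least $2/k$, independently over $j$. Hence
\[
\PP\Big(\max_j|\widehat\eta_j-\eta_j|>1\Big)\ge\frac{1-e^{-1/100}}{200}.
\]

\begin{thebibliography}{99}

\bibitem{BehMorio2026} J. Beh and J. Morio. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.

\bibitem{BMR} H. Boucharif, J. Morio and P. Rochet. Importance sampling for Sobol' indices estimation. arXiv:2507.05958, 2025.

\bibitem{Chatterjee2021} S. Chatterjee. A new coefficient of correlation. \emph{Journal of the American Statistical Association}, 116:2009--2022, 2021.

\bibitem{Chhaibi2026} R. Chhaibi, F. Gamboa and C. Pellegrini. A martingale approach to fluctuations of rank estimators in sensitivity analysis. arXiv:2603.22611, 2026.

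\bibitem{CordobaFefferman} A. C\'ordoba and R. Fefferman. A geometric proof of the strong maximal theorem. \emph{Annals of Mathematics}, 102:95--100, 1975.

\bibitem{DaVeiga2023} S. Da Veiga, F. Gamboa, T. Klein, A. Lagnoux and C. Prieur. Sensitivity analysis from a single input/output sample. arXiv:2303.17832, 2023.

\bibitem{DBM2023} J. Demange-Chryst, F. Bachoc and J. Morio. Efficient estimation of multiple expectations with the same sample by adaptive importance sampling and control variates. arXiv:2212.00568, 2022.

\bibitem{DB2026} J. Demange-Chryst and H. Boucharif. Variance-reduced estimation of global sensitivity indices from a common input-output sample using importance sampling and control variates. arXiv:2612.24598, 2026.

\bibitem{DoksumSamarov1995} K. Doksum and A. Samarov. Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. \emph{Annals of Statistics}, 23:1443--1473, 1995.

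\bibitem{FKV} A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{Journal of the ACM}, 51:1025--1041, 2004.

\bibitem{Gamboa2022} F. Gamboa, P. Gremaud, T. Klein and A. Lagnoux. Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. \emph{Bernoulli}, 28:2345--2374, 2022.

\bibitem{KLM} N. Keller, N. Lifshitz and O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

\bibitem{Klebanoff} A. Klebanoff. $\pi$ in the Mandelbrot set. \emph{Fractals}, 9:393--402, 2001.

\bibitem{KleinRochet} T. Klein and P. Rochet. Efficiency of the averaged rank-based estimator for first order Sobol index inference. arXiv:2306.05842, 2023.

\bibitem{McDiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

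\bibitem{OwenZhou2000} A. Owen and Y. Zhou. Safe and effective importance sampling. \emph{Journal of the American Statistical Association}, 95:135--143, 2000.

\bibitem{QuinnVerbitsky} S. Quinn and I. E. Verbitsky. Weighted norm inequalities of $(1,q)$-type for integral and fractional maximal operators. arXiv:1606.03794, 2016.

\bibitem{Sobol1993} I. M. Sobol'. Sensitivity estimates for nonlinear mathematical models. \emph{Mathematical Modelling and Computational Experiments}, 1:407--414, 1993.

\end{thebibliography}

\end{document}
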